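# Precision Thresholds for Collaborative Classification over Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $K$ agents with independent views average their scores at test time, the classification error decays exponentially in $K$. We ask how many bits per message are needed to keep this decay when messages are stochastically rounded, as in the framework of Hu, Kayaalp, and Sayed. For symmetric combination policies with weights bounded below, no fixed precision suffices on any network, whatever the stopping rule. The threshold is $\log_2\log K$ bits on expanders, and no such network has a lower one. On the $D$-dimensional torus it is $\max\{1/D,\,2/(D+4)\}\log_2K$ bits, up to a $\frac14\log_2\log K$ term when $D=4$. Below the threshold the error exponent is zero, and above it the exponent of exact averaging is recovered. At any sufficiently large fixed precision, the error is $\exp\{-\Theta(\sqrt K)\}$ on expanders and on tori with $D\ge5$, and it decays at most polynomially on the ring. The lower bound for general networks follows from a product-form submartingale that involves only graph distances.

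## I. Introduction

Independently trained classifiers can improve their predictions by cooperating at test time. In the framework of Hu, Kayaalp, and Sayed [1], each agent scores its own view of a testing sample, and the agents then average their scores over a graph by the DeGroot rule [2]. With conditionally independent views and a doubly stochastic combination matrix, the error of the collective prediction is exponentially small in the number of agents $K$.

For digital links, [1] rounds every message at random to one of the two adjacent points of an alphabet with $L=2^b$ levels. Each rounding is unbiased, but the errors accumulate. The resulting guarantee [1, Theorem 3] contains a quantization term that grows with the number of rounds. On a bounded-degree network, it certifies an exponentially small error only when $L$ is at least of order $\sqrt K$. This leaves open how much precision the protocol needs.

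### A. Our work

We ask: *how fast must the precision grow with the network size for the protocol to keep the error exponent of exact averaging?* Table I gives the answer.

**Table I. Number of levels at which the error exponent is lost or retained.**

| Network (under Assumption 2) | Exponent is zero if $L\ll L^-$ | Exponent is fully retained if $L\gg L^+$ |
|---|---|---|
| Arbitrary | $L^-=\log K$ | $L^+=K$ |
| Expander | $\log K$ | $\log K$ |
| Torus, $D=1,2,3$ | $K^{1/D}$ | $K^{1/D}$ |
| Torus, $D=4$ | $K^{1/4}$ | $(K\log K)^{1/4}$ |
| Torus, $D\ge5$ | $K^{2/(D+4)}$ | $K^{2/(D+4)}$ |

The table rests on three contributions.

(i) We prove an explicit lower bound on the error of every agent at every round, in terms of its distances to the other agents.

(ii) We prove an upper bound that does not deteriorate as communication continues. It uses the fact that a wrong consensus requires a wrong value to survive at every earlier round.

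(iii) We determine the error below the threshold on expanders and high-dimensional tori. For $D\ge5$, its negative logarithm has order $\min\{K,\sqrt K\,L^{1+D/4}\}$.

### B. Related Literature

*1) Quantized consensus.* The recursion studied here is due to Aysal, Coates, and Rabbat [3], who proved that it reaches an unbiased random consensus and bounded its mean-square error. Gossip and decreasing-weight variants appear in [4], [5]. For deterministic rounding, Nedić et al. [6] bound the final error through the convergence time. The sufficiency of $L\gg\log K$ on expanders is an instance of that elementary argument. We are not aware of earlier lower bounds on the large deviations of the recursion in [3].

*2) Distributed detection.* Zhu and Chen [7] attain the centralized error exponent in $K$ with one-bit messages on any connected graph. Their algorithm keeps real-valued local memory. Our lower bounds concern the protocol of [1], [3], in which an agent retains only the average of the latest rounded messages. Together, the two results show that this simplicity can cost the entire exponent. For streaming observations, error exponents in time are studied in [8], and [9] identifies a constant-factor loss governed by graph distances. That loss is caused by delay and occurs without quantization.

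*3) Voter models.* With two levels, the recursion is a synchronous voter model. We use its duality with coalescing random walks [10]. We also borrow the pairing of nearby walkers from Bramson and Griffeath [11] and Cox [12], and adapt it to atypically fast coalescence. The closest multilevel process is discrete incremental voting. Its final value concentrates on graphs with very strong expansion [13], [14], while an example on the path shows that it need not do so in general [13]. Those results concern typical outcomes of a different update rule.

**Notation:** We write $\mathbb 1$ for the all-ones vector, $e_k$ for the $k$th unit vector, and $u_+=\max\{u,0\}$. Vector inequalities hold entrywise. The relation $L\ll M$ means $L/M\to0$ as $K\to\infty$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\nu,\beta,a,\sigma,D$ introduced below and on any indicated subscript.

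## II. Problem Formulation

### A. Scores and Networks

We regard the trained classifiers as fixed. A testing sample has label $\gamma\in\{+1,-1\}$, and agent $k\in\{1,\dots,K\}$ computes a score $c_k\in[-2\beta,2\beta]$.

**Assumption 1 (Independent informative views).** Given $\gamma$, the signed scores $z_k=\gamma c_k$ are i.i.d. with a law $\nu$ that depends on neither $K$ nor $\gamma$. Its mean is $\delta>0$, and $p\triangleq\frac12\nu([-2\beta,0))>0$.

Let $\bar z=K^{-1}\sum_kz_k$ and $I(u)=\sup_\theta\{\theta u-\log\mathbb Ee^{\theta z_1}\}$. By Cramér's theorem [15],

$$-\tfrac1K\log\mathbb P(\bar z\le u)\to I(u)\tag{1}$$

for $u$ near zero. The function $I$ is continuous there, and $0<I(0)<\infty$. Thus $I(0)$ is the error exponent of exact averaging.

**Assumption 2 (Sparse symmetric network).** The combination matrix $A=[a_{\ell k}]$ is symmetric and stochastic, and its graph is connected. All diagonal entries and all nonzero entries are at least a constant $a\in(0,1)$.

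Each neighborhood $\mathcal N_k$, which includes $k$, then has at most $1/a$ agents. The Metropolis rule on connected bounded-degree graphs satisfies the assumption. We denote graph distance by $d(\cdot,\cdot)$.

The network is an *expander* if the second-largest eigenvalue magnitude of $A$ is at most a constant $\sigma\in(0,1)$. The *torus* is $\mathbb Z_n^D$, with $K=n^D$, $n\ge3$, and uniform weights $a=1/(2D+1)$. The case $D=1$ is the ring.

### B. The Finite-Precision Prediction Phase

The alphabet consists of $L=2^b$ equally spaced points from $-2\beta$ to $2\beta$, with step $\Delta=4\beta/(L-1)$. The quantizer $\mathsf Q_b$ rounds to an adjacent point without bias, independently across agents and rounds. The protocol of [1] is

$$x_{k,0}=c_k,\qquad x_{k,t+1}=\sum_\ell a_{\ell k}\,\mathsf Q_b(x_{\ell,t}),$$

where each agent broadcasts a single rounded value per round. Agent $k$ predicts the sign of $x_{k,t}$, with any fixed tie rule. Let $P_{k,t}$ be its error probability.

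We work with $y_{k,t}=(2\beta-\gamma x_{k,t})/\Delta\in[0,L-1]$. The prediction is wrong when $y_{k,t}>(L-1)/2$ and correct when $y_{k,t}<(L-1)/2$. By the symmetry of the alphabet, the recursion can be realized as

$$q_t=\lfloor y_t+U_t\rfloor,\qquad y_{t+1}=Aq_t,\tag{2}$$

where the entries $U_{k,t}$ are i.i.d. uniform on $[0,1)$. This recursion is monotone in the state and in $U$, and it commutes with integer shifts of the state. It also satisfies

$$\min_{\ell\in\mathcal N_k}q_{\ell,t}\le q_{k,t+1}\le\max_{\ell\in\mathcal N_k}q_{\ell,t}.\tag{3}$$

Almost surely, $q_t=Y\mathbb 1$ for all large $t$, where $Y$ is a random integer [3]. The error under sufficient communication is therefore

$$P_\infty\triangleq\lim_{t\to\infty}P_{k,t}=\mathbb P(Y\ge L/2).$$

Stopping early might limit the accumulation of rounding errors. We therefore also consider

$$P_\star\triangleq\inf_\tau\frac1K\sum_k\mathbb P(\text{agent }k\text{ errs at round }\tau),$$

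where the infimum is over all random rounds $\tau$ common to the network.

Put $H=L/2+1$. Unless stated otherwise, we assume $L\ge L_0$, where the constant $L_0$ is large enough that $\nu([-2\beta,-3\Delta/2])\ge p$. Then

$$\mathbb P(q_{k,0}\ge H)\ge p.\tag{4}$$

An agent with $q_{k,t}\ge H$ has $y_{k,t}>L/2$ and so errs. By (3), on the event $\{Y\ge H\}$ there is such an agent at every round. Hence

$$\tfrac1K\,\mathbb P(Y\ge H)\le P_\star\le P_\infty.\tag{5}$$

## III. Performance Guarantees

Assumptions 1 and 2 hold throughout this section. We first give a lower bound and an upper bound for general networks. We then determine the error on expanders and high-dimensional tori, and finally derive the thresholds.

### A. A Lower Bound from Graph Distances

The lower bound rests on a deterministic inequality for integer vectors.

**Proposition 1 (Product inequality).** *Let $R_1,\dots,R_K>0$ satisfy $|R_k-R_\ell|\le a$ for all neighbors $k,\ell$, and define*

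$$F(u)=\prod_{k=1}^K\Bigl(1-\frac{u_k}{R_k}\Bigr)_+ .$$

*Then $F(Au)\ge F(u)$ for every $u\in\mathbb Z^K$.*

*Proof.* See Appendix A. ∎

Since $F$ is convex in each coordinate, independent unbiased rounding cannot decrease its expectation. Thus $F$ is a submartingale for the protocol. A suitable choice of $R$ gives the following result.

**Theorem 1 (Distance lower bound).** *For every agent $o$ and every $t\ge0$,*

$$P_{o,t}\ge p^{\Lambda_o},\qquad\Lambda_o\triangleq\sum_{k=1}^K\min\Bigl\{1,\frac{L}{1+a\,d(o,k)}\Bigr\}.\tag{6}$$

*Moreover, $P_\star\ge p^{\Lambda_o}/K$, and the bound $P_\infty\ge p^{\Lambda_o}$ holds for every $b\ge1$. The exponent satisfies*

$$\Lambda_o\le\begin{cases}CLK/\log K&\text{on every network},\\ CLK^{1-1/D}&\text{on the torus with }D\ge2,\\ CL\log(eK/L)&\text{on the ring, if }L\le K.\end{cases}\tag{7}$$

*Proof.* See Appendix A. ∎

An exponentially small error therefore requires the number of levels to be at least of the order of the typical distance between agents. At fixed precision, the error is at least $\exp\{-CK/\log K\}$ on every network, and at least $K^{-C}$ on the ring, with $C$ depending on $b$.

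Sparsity is essential. On the complete graph with uniform weights, all agents hold the same value after one round, and $Y$ is within one level of it. There, any fixed step $\Delta<\delta$ gives exponential decay.

### B. A Guarantee for All Large Horizons

Let $\psi(r)=\max_{k,\ell}[A^r]_{\ell k}$. We call a pair of positive integers $(h,T)$ *admissible* if

$$\max_k\sum_\ell\Bigl|[A^T]_{\ell k}-\frac1K\Bigr|\le\frac hL.\tag{8}$$

For such a pair, define

$$S_1=\sum_{r=0}^T\psi(2r),\qquad S_2=\sum_{r,r'=h}^{2T}\psi(r+r'),$$

$$\mathcal E=\max\Bigl\{\frac{h^2}{S_1},\ T\Bigl(\frac{h^2}{S_2}-\log\frac1a\Bigr)\Bigr\},\tag{9}$$

with $\mathcal E=\infty$ if $h>2T$.

**Theorem 2 (Horizon-free guarantee).** *Let $(h,T)$ be admissible. For every initial vector $y_0\in[0,L-1]^K$ with average $\bar y$, each of the events*

$$\{\max_kq_{k,2T}\ge\bar y+3h\},\qquad\{\min_kq_{k,2T}\le\bar y-3h\}$$

*has conditional probability at most $Ke^{-\mathcal E}$. Consequently, for every agent $k$ and all $t>2T$,*

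$$P_{k,t}\le\mathbb P(\bar z\le3h\Delta)+Ke^{-\mathcal E}.\tag{10}$$

*Proof.* See Appendix B. ∎

The first term of (9) is the single-round estimate of [1], extended to later rounds by (3). The second term accounts for the cost of sustaining a deviation for $T$ consecutive rounds, and it allows $L$ to be much smaller than $\sqrt K$. The rounding estimate holds for every initial vector, so (10) also applies to the dependent views considered in [1].

### C. The Error Below the Threshold

On well-connected networks, an error is much more likely than (6) shows. A small group of agents can hold a wrong value while the rest of the network drifts toward it one level at a time.

Fix an agent $o$. Let $f(\tau)$ be the probability that (2), started from $q_0=e_o$, has $q_\tau=\mathbb 1$. Call $g\in\{0,\dots,H\}^K$ a *cap* if $g_o=H$ and

$$(Ag)_k\ge g_k-1+a\quad\text{for all }k\in B\triangleq\{k:g_k>0\}.\tag{11}$$

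**Proposition 2 (Wrong consensus from a cap).** *For every cap and every integer $\tau\ge1$,*

$$\mathbb P(Y\ge H)\ge p^{|B|}\bigl(a^{|B|\tau}f(\tau)\bigr)^H.$$

*Proof.* See Appendix C. ∎

**Theorem 3 (Error on expanders and high-dimensional tori).** *There are constants $c,C,L_0,K_0$ such that the following hold for $L\ge L_0$, $K\ge K_0$, and $P\in\{P_\star,P_\infty\}$.*

*(a) On an expander, if $L\le c\log K$, then*

$$\sqrt K\,e^{cL}\le-\log P\le\sqrt K\,e^{CL}.$$

*(b) On the torus with $D\ge5$,*

$$c\min\{K,\sqrt K\,L^{1+D/4}\}\le-\log P\le C\min\{K,\sqrt K\,L^{1+D/4}\}.$$

*Proof.* See Appendix D. ∎

The square root comes from balancing two costs, measured in negative log-probability. Holding the cap for $\tau$ rounds costs about $|B|\tau$, while moving the network by one level in that time costs about $K/\tau$. The best choice of $\tau$ gives a total of $L\sqrt{K|B|}$. On the torus, the cap can be a paraboloid containing about $L^{D/2}$ agents.

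### D. Precision Thresholds

**Theorem 4 (Precision thresholds).** *Consider a sequence of networks from one row of Table I, with $K\to\infty$ and $L=L(K)\ge L_0$. For $P\in\{P_\star,P_\infty\}$,*

$$\lim_{K\to\infty}-\frac1K\log P=\begin{cases}0,&L\ll L^-,\\ I(0),&L\gg L^+.\end{cases}$$

*Proof.* See Appendix D. ∎

When $L^-=L^+$, the whole exponent is lost if $b-\log_2L^-\to-\infty$, and all of it is retained if $b-\log_2L^-\to+\infty$, however slowly. Both entries in the first row of Table I are sharp: expanders attain the smallest possible threshold, and the ring attains the largest. Since $P_\star$ and $P_\infty$ have the same thresholds, early stopping cannot compensate for insufficient precision.

## IV. Concluding Remarks

We determined how the precision of stochastically rounded averaging must scale for collaborative classification to keep its error exponent. In dimensions up to three, the required number of levels is of the order of the network diameter. In dimensions five and above, it is polynomially larger.

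In dimension four, our bounds differ by $\frac14\log_2\log K$ bits, and we have not closed this gap. We also do not know whether the fixed-precision error is at least $\exp\{-K^{1/2+o(1)}\}$ on every bounded-degree network. Finally, the lower bounds assume independent views and symmetric weights, so directed networks remain open.

## Appendix A. The Distance Lower Bound

### 1. Proof of Proposition 1

We may assume $F(u)>0$, so that $s_k\triangleq R_k-u_k>0$ for all $k$. Put $\bar a=1-a$. For neighbors $k\ne\ell$, define

$$m_{k\ell}=1+\bar a\,\frac{u_k-u_\ell}{s_k}.$$

If $u_k=u_\ell$, then $m_{k\ell}=m_{\ell k}=1$. Otherwise, label the pair so that $j=u_k-u_\ell>0$. Since $u$ is an integer vector, $j\ge1$, and hence

$$s_\ell-s_k-\bar aj=aj+R_\ell-R_k\ge0.$$

It follows that $m_{\ell k}=(s_\ell-\bar aj)/s_\ell>0$, that $m_{k\ell}>0$, and that

$$m_{k\ell}\,m_{\ell k}=1+\frac{\bar aj\,(s_\ell-s_k-\bar aj)}{s_ks_\ell}\ge1.\tag{12}$$

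Because $a_{kk}\ge a$, the weights $a_{\ell k}/\bar a$ for $\ell\in\mathcal N_k\setminus\{k\}$ sum to at most one. With $\ell$ ranging over this set, the weighted arithmetic–geometric mean inequality gives

$$\frac{R_k-(Au)_k}{s_k}=\Bigl(1-\sum_\ell\frac{a_{\ell k}}{\bar a}\Bigr)+\sum_\ell\frac{a_{\ell k}}{\bar a}\,m_{k\ell}\ge\prod_\ell m_{k\ell}^{a_{\ell k}/\bar a}>0.$$

Multiply over $k$. The left side becomes $F(Au)/F(u)$. By the symmetry of $A$, each edge contributes $(m_{k\ell}m_{\ell k})^{a_{\ell k}/\bar a}$ to the right side, and this is at least one by (12). ∎

### 2. Proof of Theorem 1

Let $q'_t$ follow (2) with the same variables $U$, starting from $q'_0=\min\{q_0,H\}$. By monotonicity and (3), $q'_t\le q_t$ and $u_t\triangleq H\mathbb 1-q'_t\ge0$. Given the past, the entries of $u_{t+1}$ are independent and have mean vector $Au_t$.

Take $R_k=1+a\,d(o,k)$. Jensen's inequality in each coordinate and Proposition 1 give

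$$\mathbb E[F(u_{t+1})\mid u_t]\ge F(Au_t)\ge F(u_t).$$

We have $F(u_t)\le1$. Since $R_o=1$, we also have $F(u_t)=0$ unless $u_{o,t}=0$. Therefore

$$\mathbb P(q_{o,t}\ge H)\ge\mathbb EF(u_t)\ge\mathbb EF(u_0).$$

Put $\mu_k=\min\{1,L/R_k\}$. The variables $u_{k,0}$ are independent and at most $L$. By (4), each vanishes with probability at least $p$. Hence

$$\mathbb EF(u_0)\ge\prod_k\bigl(1-(1-p)\mu_k\bigr)\ge\prod_kp^{\mu_k}=p^{\Lambda_o},$$

where the second inequality uses the convexity of $\mu\mapsto p^\mu$ on $[0,1]$. This proves (6). Letting $t\to\infty$ gives $\mathbb P(Y\ge H)\ge p^{\Lambda_o}$, and (5) gives the bound on $P_\star$.

For arbitrary $b\ge1$, a negative signed score is rounded to a level at least $L/2$ with probability at least $1/2$. The same proof, with $L/2$ in place of $H$, gives $P_\infty\ge p^{\Lambda_o}$.

It remains to prove (7). A ball of radius $r$ contains at most $a^{-r}$ agents. Thus all but $\sqrt K$ agents are at distance at least $c\log K$ from $o$, which gives the first bound. On the torus, at most $Cj^{D-1}$ agents are at distance $j$, and $j\le Dn$. Summing $j^{D-1}\min\{1,L/(aj)\}$ gives the other two bounds. ∎

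## Appendix B. The Horizon-Free Guarantee

We prove Theorem 2. Condition on $y_0$ and put $\varepsilon_t=q_t-y_t$, so that

$$q_t=A^ty_0+\sum_{r=0}^tA^r\varepsilon_{t-r}.\tag{13}$$

Given the past, the entries of $\varepsilon_t$ are independent and centered, and each lies in an interval of length one. As in [1], repeated use of Hoeffding's lemma gives, for deterministic vectors $w_s$ and $v>0$,

$$\mathbb P\Bigl(\sum_s\langle w_s,\varepsilon_s\rangle\ge v\Bigr)\le\exp\Bigl\{-\frac{2v^2}{\sum_s\|w_s\|^2}\Bigr\}.\tag{14}$$

The left side of (8) is nonincreasing in $T$, so $|(A^ty_0)_k-\bar y|\le h$ for $t\ge T$. Let $G=\{\max_kq_{k,2T}\ge\bar y+3h\}$.

*A single round.* By (3), on $G$ some entry of $q_T-A^Ty_0$ is at least $2h$. Since $\|A^re_k\|^2\le\psi(2r)$, equations (13) and (14) and a union bound give $\mathbb P(G)\le Ke^{-h^2/S_1}$.

*Consecutive rounds.* On $G$, apply (3) backward from round $2T$. This produces a path $k_{T+1},\dots,k_{2T}$ with $k_t\in\mathcal N_{k_{t+1}}$ and $q_{k_t,t}\ge\bar y+3h$ throughout. There are at most $Ka^{-T}$ possible paths. In (13), the lags $r<h$ contribute at most $h$ to any entry. Hence the path satisfies

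$$\sum_{t=T+1}^{2T}\ \sum_{r=h}^t(A^r\varepsilon_{t-r})_{k_t}\ge hT.\tag{15}$$

This is impossible if $h>2T$. Otherwise, fix a deterministic path. The left side of (15) equals $\sum_{s=0}^{2T-h}\langle w_s,\varepsilon_s\rangle$, where

$$w_s=\sum_{t=\max\{T+1,\,s+h\}}^{2T}A^{t-s}e_{k_t}.$$

The lags in this sum are distinct and lie in $[h,2T]$. Since $\langle A^re_k,A^{r'}e_\ell\rangle\le\psi(r+r')$, we have $\|w_s\|^2\le S_2$. There are at most $2T$ values of $s$, so (14) bounds the probability of (15) by $e^{-h^2T/S_2}$. A union bound over paths, combined with the single-round estimate, gives $\mathbb P(G)\le Ke^{-\mathcal E}$.

The bound on the minimum follows by considering $(L-1)\mathbb 1-y_t$, which obeys the same dynamics in law.

Finally, if $\bar z>3h\Delta$, then $\bar y+3h<(L-1)/2$. Outside $G$, (3) then makes every prediction after round $2T$ correct. This proves (10). ∎

## Appendix C. Wrong Consensus from a Small Group

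### 1. Proof of Proposition 2

By (4), $q_0\ge g$ with probability at least $p^{|B|}$. Condition on this event and on the independent event

$$\{U_{k,t}\ge1-a\ \text{ for all }k\in B,\ 1\le t\le H\tau\},$$

which has probability $a^{|B|H\tau}$. By (11) and induction, $q_t\ge g$ for all $t\le H\tau$.

Under the conditioning, we can write $U=1-a+aU'$ for the constrained variables and $U=U'$ for the other variables with $t\ge1$, where the $U'$ are i.i.d. uniform. In both cases $U\ge U'$.

Suppose that $q_{j\tau}\ge j\mathbb 1$ for some $j<H$. Since $g_o=H$, we have $q_{j\tau}\ge j\mathbb 1+e_o$. Compare the process with the one started from $j\mathbb 1+e_o$ and driven by $U'$. By monotonicity and shift invariance, $q_{(j+1)\tau}\ge(j+1)\mathbb 1$ with conditional probability at least $f(\tau)$. Applying this for $j=0,\dots,H-1$ proves the claim. ∎

We next bound $f$, which is nondecreasing because $\mathbb 1$ is absorbing.

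### 2. Fast Consensus on Expanders

**Lemma C.1.** *On an expander, $f(\lceil C\sqrt K\rceil)\ge e^{-C\sqrt K}$.*

*Proof.* Let $X_t$ be the number of ones in $q_t\in\{0,1\}^K$. Given $q_t$, the variable $X_{t+1}$ is a sum of independent Bernoulli variables, with mean $X_t$ and variance $V_t=X_t-\|Aq_t\|^2$. The spectral decomposition of $A$ gives

$$(1-\sigma^2)\frac{X_t(K-X_t)}K\le V_t\le\frac{X_t(K-X_t)}K.$$

At $\theta\ge0$, the second derivative of a Bernoulli log-moment generating function is within a factor $e^{\theta}$ of the variance. Hence, for $0\le\theta\le2$,

$$\tfrac12e^{-2}\theta^2V_t\le\log\mathbb E\bigl[e^{\theta(X_{t+1}-X_t)}\mid q_t\bigr]\le\tfrac12e^2\theta^2V_t.\tag{16}$$

*One stage.* Fix a real $x\in[1,K-1]$. Put $w=\frac12\min\{x,K-x\}$, $\lambda=(2w)^{-1/2}\le1$, and $J=(x-w,x+w)$. For $X_t\in J$, we have $(1-\sigma^2)w/2\le V_t\le3w$. The logarithm in (16) is then at least $\kappa\triangleq e^{-2}(1-\sigma^2)/8$ at $\theta=\lambda$, and at most $3e^2$ at $\theta=2\lambda$.

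We claim that from $X_0\ge x$, the process reaches $[x+w,K]$ within $m=\lceil2\lambda w/\kappa\rceil\le C\sqrt w$ rounds with probability at least $e^{-C\sqrt w}$. We may assume $X_0<x+w$. Let $\zeta$ be the minimum of $m$ and the exit time from $J$, and put

$$Z_t=e^{\lambda(X_t-x)-\kappa t},\qquad G=\{X_\zeta\ge x+w\}.$$

The stopped process is a submartingale, so $\mathbb EZ_\zeta\ge1$. Outside $G$, either $X_\zeta\le x-w$, or $\zeta=m$ and $X_\zeta\in J$. In both cases $Z_\zeta\le e^{-\lambda w}\le e^{-1/2}$. Thus $\mathbb E[Z_\zeta;G]\ge1/3$. Moreover,

$$\mathbb EZ_\zeta^2\le\sum_{t=1}^m\mathbb E\bigl[e^{2\lambda(X_t-x)};X_{t-1}\in J\bigr]\le m\,e^{2\lambda w+3e^2}\le e^{C\sqrt w}.$$

The Cauchy–Schwarz inequality proves the claim.

*Iteration.* Apply the claim successively at $x_0=1$ and $x_{i+1}=x_i+w_i$, where $w_i=\frac12\min\{x_i,K-x_i\}$. Stop when $x_i>K-1$, at which point success means $X=K$. The $w_i$ increase geometrically until $x_i$ passes $K/2$ and decrease geometrically afterward. Hence $\sum_i\sqrt{w_i}\le C\sqrt K$, and the strong Markov property completes the proof. ∎

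### 3. Fast Consensus on Tori

**Lemma C.2.** *On the torus with $D\ge5$, if $n\le T\le\sqrt K$, then $f(\lceil CT\rceil)\ge e^{-CK/T}$.*

*Proof.* On $\{0,1\}^K$, one round of (2) has the same law as letting each agent $k$ independently copy agent $\ell$ with probability $a_{\ell k}$. Tracing these choices backward shows that $f(\tau)$ is the probability that coalescing $A$-walks, started from all sites, are all at $o$ at time $\tau$.

We realize coalescence by giving the walkers independent paths. Whenever several living walkers share a site, all but one are removed. Thus, if the paths of two walkers meet, at least one of the two has been removed by that time.

*Meeting probability.* Consider two independent walks on $\mathbb Z^D$ whose starting points differ by at most $s\ge1$ in each coordinate. By the local central limit theorem [16], they coincide at time $r$ with probability at least $cs^{-D}$, for $Ds^2\le r\le2Ds^2$. By transience, the expected number of meetings from a common starting point is finite. Conditioning on the first meeting shows that they meet within $2Ds^2$ steps with probability at least $\rho=cs^{2-D}$. Projection gives the same bound on the torus.

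*Halving the number of walkers.* Let $N$ be a power of two with $8\le N<2K$, and suppose that at most $N$ walkers are alive. Partition the torus into at most $N/4$ boxes of side at most

$$s=\bigl\lceil n/\lfloor(N/4)^{1/D}\rfloor\bigr\rceil,\qquad\text{so that }s^D\le CK/N.$$

If more than $N/2$ walkers are alive, we can select $N/8$ disjoint pairs, each within one box. During a block of $2Ds^2$ steps, the paths of these pairs meet independently, each with probability at least $\rho$. Each pair that meets accounts for a distinct removal. If at most $N/2$ walkers are alive at the start of a block, use $N/8$ dummy trials instead.

Over $4m$ blocks, the number of successes dominates a binomial variable with $mN/2$ trials and success probability $\rho$. Once there are $N/2$ successes, at most $N/2$ walkers remain. Splitting the trials into $N/2$ groups of size $m$ shows that this happens with probability at least

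$$(1-e^{-m\rho})^{N/2}.\tag{17}$$

*Allocating time.* Let $N_0$ be the power of two in $[4K/(Tn),\,8K/(Tn))$. Then $4\le N_0\le K$. Run one halving stage for each power of two $N$, from the smallest one that is at least $K$ down to $2N_0$. In the stage for $N$, put

$$u=\frac{NT}K,\qquad\omega=\min\{u,1/u\}^{1/2},\qquad m=\Bigl\lceil\frac{T\omega}{s^2}\Bigr\rceil.$$

The stage lasts at most $8D(T\omega+s^2)$ steps, and $m\rho\ge cu\omega$. The values of $u$ form a geometric sequence with ratio $1/2$. The total duration is therefore at most $CT+C(Tn)^{2/D}\le CT$. By (17), the negative log-probability that all stages succeed is at most

$$\frac KT\sum_uu\log\frac1{1-e^{-cu\omega}}\le\frac{CK}T.$$

Indeed, the summand is $O(u\log(2/u))$ for $u\le1$ and $O(ue^{-c\sqrt u})$ for $u\ge1$.

*Moving to $o$.* At most $N_0$ walkers remain. Require each to follow a shortest path to $o$ and then wait there, for $Dn$ steps in total. This has probability at least $a^{DnN_0}\ge e^{-CK/T}$. ∎

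## Appendix D. Error Rates and Thresholds

### 1. Mixing Estimates

Let $\phi(r)$ denote the left side of (8) at time $r$. We use three standard estimates:

$$\text{expander:}\quad\psi(r)\le K^{-1}+\sigma^r,\qquad\phi(r)\le\sqrt K\,\sigma^r;\tag{18}$$

$$\text{torus:}\quad\psi(r)\le C(K^{-1}+r^{-D/2}),\qquad\phi(r)\le Ce^{-cr/n^2};\tag{19}$$

$$\text{any network:}\quad\psi(2r)\le K^{-1}+\frac C{\sqrt{r+1}},\qquad\phi(r)^2\le\frac{CK}{\sqrt{r+1}}.\tag{20}$$

Estimate (18) follows from the spectral decomposition. So does (19), since the torus eigenvalue at frequency $j\in(-n/2,n/2]^D$ has magnitude at most $e^{-c|j|^2/n^2}$.

For (20), we recall a version of Nash's argument [17]. Put $g=A^re_k-K^{-1}\mathbb 1$ and $v_r=\|g\|^2=[A^{2r}]_{kk}-K^{-1}$, and suppose $v_r>0$. Since $\|g\|_1\le2$, we have $M\triangleq\|g\|_\infty\ge v_r/2$. Follow a simple path from a maximizer of $|g|$ until $g$ first differs from its starting value by at least $M/2$. Such a path exists because $g$ sums to zero, and it has at most $4/M$ edges because $\|g\|_1\le2$. By Cauchy–Schwarz,

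$$v_r-v_{r+1}=\sum_{i<j}[A^2]_{ij}(g_i-g_j)^2\ge\frac{a^2M^3}{16}\ge cv_r^3.$$

Hence $v_r\le C/\sqrt{r+1}$. Both parts of (20) follow by Cauchy–Schwarz.

In what follows, $h=\lceil\alpha L\rceil$ for a fixed small $\alpha>0$. A pair $(h,T)$ is admissible whenever $\phi(T)\le\alpha$. For $L\ge1/\alpha$, (10) gives

$$P_\star\le P_\infty\le\mathbb P(\bar z\le48\alpha\beta)+Ke^{-\mathcal E}.\tag{21}$$

### 2. Proof of Theorem 3

*Upper bounds on the error.* Take $\alpha=\delta/(96\beta)$. By Hoeffding's inequality, the first term on the right of (21) is at most $e^{-cK}$.

On an expander, take $T=\lceil\sqrt K\sigma^h\rceil$. If $L\le c\log K$ with $c$ small, then $T\ge K^{1/4}$, so $(h,T)$ is admissible for large $K$. By (18),

$$S_2\le\frac{\sigma^{2h}}{(1-\sigma)^2}+\frac{4T^2}K\le C\sigma^{2h}.$$

For $L_0$ large, $h^2/S_2\ge2\log(1/a)$. Thus $\mathcal E\ge c\sqrt K\,h^2\sigma^{-h}$, and (21) gives the first inequality in (a).

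On the torus with $D\ge5$, put

$$L_*=K^{2/(D+4)},\qquad h_*=\min\{h,L_*\},\qquad T=\lceil\sqrt K\,h_*^{1-D/4}\rceil.$$

Then $T\ge L_*^2\ge n^{20/9}$, so $(h,T)$ is admissible for large $K$. By (19),

$$S_2\le C\bigl(h^{2-D/2}+T^2/K\bigr)\le Ch_*^{2-D/2}.$$

Again $h^2/S_2\ge2\log(1/a)$ for $L_0$ large. Since $\sqrt K=L_*^{1+D/4}$, we obtain

$$\mathcal E\ge\begin{cases}c\sqrt K\,h^{1+D/4},&h\le L_*,\\ cK(h/L_*)^2,&h>L_*.\end{cases}\tag{22}$$

With (21), this gives the first inequality in (b).

*Lower bounds on the error.* By (5) and Proposition 2,

$$-\log P_\infty\le-\log P_\star\le\log K+CL\bigl(|B|\tau-\log f(\tau)\bigr).\tag{23}$$

Let $\varphi\ge0$ be an integer vector with $\varphi_o=0$ and $A\varphi\le\varphi+(1-a)\mathbb 1$. Then $g=(H\mathbb 1-\varphi)_+$ is a cap, because $Ag\ge H\mathbb 1-A\varphi$.

On an expander, take $\varphi_k=d(o,k)$, which qualifies since $a_{kk}\ge a$. Then $|B|\le a^{-H}$. Lemma C.1 and (23) give the second inequality in (a).

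On the torus, let $\varphi_k$ be the squared Euclidean distance from $o$ to $k$. Its second difference in each coordinate is at most $2$, so every entry of $A\varphi-\varphi$ is at most $2D/(2D+1)=1-a$. Here $|B|\le CL^{D/2}$.

If $L\le L_*$, take $T=\sqrt K\,L^{-D/4}$. Then $n\le L_*\le T\le\sqrt K$, so Lemma C.2 applies. By (23),

$$-\log P_\star\le\log K+CL\bigl(L^{D/2}T+K/T\bigr)\le C\sqrt K\,L^{1+D/4}.$$

If $L>L_*$, use (5) and $\mathbb P(Y\ge H)\ge\mathbb P(q_0\ge H\mathbb 1)\ge p^K$. ∎

### 3. Proof of Theorem 4

For $L\ll L^-$, the conclusion follows from the lower bound in Theorem 3(b) on tori with $D\ge5$, and from Theorem 1 in all other cases.

Now let $L\gg L^+$ and fix $\alpha>0$. In each case, we exhibit an admissible $T$ for which $\mathcal E/K\to\infty$.

- *Arbitrary networks, including the ring.* Take $T=\lceil C_\alpha K^2\rceil$. By (20), $S_1\le C_\alpha K$, so $\mathcal E\ge c_\alpha K(h/K)^2$.
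- *Expanders.* Take $T=\lceil C_\alpha\log K\rceil$. Eventually $h>2T$, so $\mathcal E=\infty$.
- *Tori with $D=2,3$.* Take $T=\lceil C_\alpha n^2\rceil$. By (19), $S_2\le C(T^{2-D/2}+T^2/K)\le C_\alpha n^{4-D}$. Hence $h^2/S_2\to\infty$ and $\mathcal E\ge c_\alpha K(h/n)^2$.
- *Tori with $D=4$.* Take $T=\lceil n^2\sqrt{\log n}\rceil$. Then $S_2\le C(\log T+T^2/K)\le C\log n$. Hence $h^2/S_2\to\infty$ and $\mathcal E\ge cKh^2/(n^2\sqrt{\log n})$.
- *Tori with $D\ge5$.* Use (22), whose derivation applies to any fixed $\alpha$ once $h$ and $K$ are large.

By (1) and (21),

$$\liminf_{K\to\infty}-\tfrac1K\log P_\infty\ge I(48\alpha\beta).$$

Conversely, for large $L$, the event $\bar z\le-49\alpha\beta$ implies $\bar y-3h\ge H$. On this event, Theorem 2 and (3) give $Y\ge H$ with conditional probability at least $1-Ke^{-\mathcal E}\ge1/2$. By (1) and (5),

$$\limsup_{K\to\infty}-\tfrac1K\log P_\star\le I(-49\alpha\beta).$$

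Since $P_\star\le P_\infty$ and $I$ is continuous at zero, letting $\alpha\to0$ completes the proof. ∎
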